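# Fiedler linearizations of system matrices with polynomial coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fiedler pencils of a system matrix with blocks $A(\lambda),B,C,D(\lambda)$ are known to be Rosenbrock linearizations when the coupling blocks $B$ and $C$ are constant. It has been asserted that this extends to polynomial $B$ and $C$. We show that a Rosenbrock linearization exists if and only if the ranks of $B(\mu)$ and $C(\mu)$ do not depend on $\mu\in\mathbb C$, and that every pair of Fiedler pencils of $A$ and $D$ then extends to one. We also settle the existence problem for any number of coupled, possibly rectangular, blocks. For arbitrary $B$ and $C$ we construct operation-free pencils with constant coupling. They are always linearizations, and we decide exactly when they are Rosenbrock linearizations. For square systems we find the least size of a Rosenbrock linearization in two situations: for generic data with more states than inputs, and in the worst case for rank-deficient coupling of constant rank. Fiedler pencils attain both sizes.

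## 1. Introduction

Let $\mathbb C[\lambda]^{r\times s}$ be the space of $r\times s$ complex matrix polynomials. A square matrix polynomial is *unimodular* if its determinant is a nonzero constant. A pencil $L(\lambda)$ is a *linearization* of $P(\lambda)$ if $ULV=P\oplus I$ for some unimodular $U$ and $V$. Fiedler pencils [2, 6] are linearizations that are *operation-free*: one writes them down by copying the coefficients of $P$, up to sign, into a fixed pattern.

We are concerned with the multivariable system

$$
0=A\big(\tfrac{d}{dt}\big)x+B\big(\tfrac{d}{dt}\big)u,\qquad y=C\big(\tfrac{d}{dt}\big)x+D\big(\tfrac{d}{dt}\big)u,
$$

its system matrix

$$
\mathcal S(\lambda)=\left[\begin{array}{c|c}A(\lambda)&B(\lambda)\\\hline C(\lambda)&D(\lambda)\end{array}\right]\in\mathbb C[\lambda]^{(n+p)\times(n+m)},\tag{1.1}
$$

and its transfer function $R=D-CA^{-1}B$, see [14]. Here $A$ is $n\times n$ and regular. The four blocks have degrees at most $d_A,d_B,d_C,d_D$, where $d_A,d_D\ge1$. A *Rosenbrock linearization* of $\mathcal S$ is a pencil with constant blocks $\mathcal B,\mathcal C$ such that

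$$
(U_1\oplus U_2)\left[\begin{array}{c|c}\mathcal A(\lambda)&\mathcal B\\\hline\mathcal C&\mathcal D(\lambda)\end{array}\right](V_1\oplus V_2)=I\oplus\mathcal S\oplus I\tag{1.2}
$$

for unimodular $U_i,V_i$. The two identity matrices may have any sizes. The first belongs to the upper diagonal block and the second to the lower one.

Alam and Behera [1] introduced Fiedler pencils of $\mathcal S$ when the state block is a pencil. Behera and Bist [3, Theorem 4.12] proved that Fiedler pencils are Rosenbrock linearizations for square $A$ and $D$ of any degrees. Behera, Bist and Mehrmann [4] admitted rectangular $D$. Bist and Behera [5] treated independent bijections for $A$ and $D$, and generalized Fiedler pencils with repetition. All these results require constant $B$ and $C$. The introductions of [3] and [4] assert, without proof, that this restriction can be removed. Pérez and Quintana [12] do allow polynomial $B$ and $C$, but their pencils have coupling blocks of degree one in general, and the equivalence they establish is not of the form (1.2).

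In this paper we determine how far [3, Theorem 4.12] extends.

1. A Rosenbrock linearization exists exactly when $B$ and $C$ have constant rank on $\mathbb C$, so the assertion above is false in general. When one exists, a factorization of $B$ and $C$ yields a Fiedler pencil that is one, for every pair of bijections (Theorems 4.3 and 4.4). Theorem 4.3 solves the same problem for any number of blocks, where constant rank no longer suffices.
2. Every system matrix (1.1) has operation-free Fiedler pencils with constant coupling. They satisfy a block triangular version of (1.2) with no further hypothesis. A rank condition decides whether they satisfy (1.2) itself (Theorem 4.4). It holds for constant $B,C$, and for generic $B,C$ if $n>\max(m,p)$.
3. For $n>m=p$ and generic $\mathcal S$, the least size of a Rosenbrock linearization is
$$nd_A+md_D+m\max(0,\,d_B+d_C+1-d_A),$$
and an operation-free Fiedler pencil attains it. For $p=m$ we also find the worst-case size for rank-deficient coupling of constant rank (Theorem 5.2). If only an ordinary linearization is required and all degree bounds are positive, our family contains pencils of the least generic size. They are never larger than those of [12] (Theorem 5.3).

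The construction combines two known ideas: the block Kronecker structure of Fiedler pencils [7], and chains of derivatives as used in realization by inspection [15].

Section 2 collects definitions and two algebraic lemmas. Section 3 constructs the pencils, Section 4 proves the linearization theorems, and Section 5 treats sizes.

**Notation.** We write $Z_j$ for the coefficient of $\lambda^j$ in a matrix polynomial $Z$, $e_j$ for the $j$th unit vector, and $t_+=\max(t,0)$. Empty matrices are allowed. *Generic* means outside a proper algebraic subset of the coefficient space, with sizes and degree bounds fixed.

## 2. Basic Concepts

**Definition 2.1.** A *$k$-block system matrix* is a matrix polynomial partitioned into $k\times k$ blocks. We write it as

$$\mathcal S=\Delta+\Gamma,\qquad \Delta=A^{(1)}\oplus\cdots\oplus A^{(k)},$$

where the *coupling* $\Gamma$ has zero diagonal blocks. The $A^{(i)}$ may be rectangular or singular.

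Two such matrices are *system equivalent* if $\mathcal S'=U\mathcal SV$ with $U,V$ block diagonal and all their diagonal blocks unimodular. An *extension* of $\mathcal S$ is obtained by replacing each $A^{(i)}$ by $A^{(i)}\oplus I$ and bordering the other blocks with zeros. A *Rosenbrock linearization* of $\mathcal S$ is a pencil with constant coupling that is system equivalent to an extension of $\mathcal S$.

For $k=2$ this is (1.2), up to a permutation within the first block.

Let $Z$ be a matrix polynomial of normal rank $\rho=\operatorname{nrank}Z$. Let $\delta(Z)$ be the degree of the greatest common divisor of its $\rho\times\rho$ minors, with $\delta(0)=0$, and put $\kappa(Z)=(\rho,\delta(Z))$. The Smith form gives the following facts.

* **(S1)** $\kappa$ is unchanged by unimodular transformations and by adjoining zero rows or columns.
* **(S2)** $\delta(Z)=0$ if and only if $Z$ has *constant rank*, that is, $\operatorname{rank}Z(\mu)$ is the same for all $\mu\in\mathbb C$. In this case evaluation at $\mu$ maps the module $\mathcal N$ of polynomial null vectors onto $\ker Z(\mu)$, with kernel $(\lambda-\mu)\mathcal N$.
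* **(S3)** $Z$ has a polynomial left inverse if and only if every $Z(\mu)$ has full column rank. We then call $Z$ *left invertible*. *Right invertible* is defined similarly.

**Lemma 2.2.** *Let $Z''$ be a submatrix of $Z$ and let $W=\begin{bmatrix}Z\\Z'\end{bmatrix}$. If $\kappa(W)=\kappa(Z'')$, then $Z'=XZ$ for some matrix polynomial $X$.*

*Proof.* The matrices $Z'',Z,W$ have the same normal rank. Inclusion of their sets of minors gives $\delta(W)\le\delta(Z)\le\delta(Z'')$, so $\delta(W)=\delta(Z)$. Consider the module of all polynomial rows in the common rational row space of $Z$ and $W$. By the Smith form, the rows of $Z$ and the rows of $W$ generate submodules of $\mathbb C$-codimensions $\delta(Z)$ and $\delta(W)$. The first submodule lies in the second, so they are equal. ∎

Call two constant block matrices $\Gamma',\Gamma''$ *isomorphic* if $X\Gamma'=\Gamma''Y$ for invertible block diagonal $X,Y$. Here and below the diagonal blocks of such $X,Y$ are square. For a block matrix polynomial $\Gamma$ put

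$$
h(\mu,\mu')=\dim\{(X,Y)\text{ constant and block diagonal}: X\Gamma(\mu)=\Gamma(\mu')Y\}.
$$

The next lemma is a local-to-global statement of a kind known for similarity [11, 16]. Its method is standard, and we prove the version that we need.

**Lemma 2.3.** *The following are equivalent.*

*(a) $\Gamma(\mu)$ is isomorphic to $\Gamma(0)$ for every $\mu\in\mathbb C$.*

*(b) $h(0,\mu)$ and $h(\mu,\mu)$ do not depend on $\mu$.*

*(c) $\Gamma(\lambda)$ is system equivalent to $\Gamma(0)$.*

*Proof.* The implications (c)⇒(a)⇒(b) are immediate.

(b)⇒(a). The linear system $X\Gamma(0)=\Gamma(\lambda)Y$ has constant rank. By (S2), its solution $(I,I)$ at $\lambda=0$ extends to a polynomial solution, which is invertible at all but finitely many points. Hence every $\Gamma(\mu)$ lies in the closure of the orbit of $\Gamma(0)$ under the group of invertible pairs $(X,Y)$. The stabilizer of $\Gamma(\mu)$ has dimension $h(\mu,\mu)$, so all the $\Gamma(\mu)$ have orbits of the same dimension. The boundary of an orbit of an algebraic group consists of orbits of smaller dimension, and (a) follows.

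(a)⇒(c). Let $\mathcal H$ be the module of block diagonal polynomial solutions of $X\Gamma(0)=\Gamma(\lambda)Y$, and let $\mathcal H_\mu$ be the solution space at $\lambda=\mu$. Under componentwise multiplication, $\mathcal E=\mathcal H_0$ is a finite-dimensional algebra acting on $\mathcal H$ and $\mathcal H_\mu$ from the right. By (a), $\mathcal H_\mu$ contains an invertible pair $g_\mu$, and $e\mapsto g_\mu e$ is an isomorphism $\mathcal E\to\mathcal H_\mu$. By (S2),

$$\mathcal H/(\lambda-\mu)\mathcal H\cong\mathcal H_\mu\cong\mathcal E .$$

Let $\mathfrak r$ be the radical of $\mathcal E$. Write $\mathcal E/\mathfrak r=\prod_t\mathbb C^{q_t\times q_t}$, with matrix units $e^t_{ab}$, and put $\overline{\mathcal H}=\mathcal H/\mathcal H\mathfrak r$. The direct summand $\overline{\mathcal H}e^t_{11}$ is a finitely generated $\mathbb C[\lambda]$-module. Its reduction modulo every $\lambda-\mu$ is $(\mathcal E/\mathfrak r)e^t_{11}$, of dimension $q_t$. It is therefore free, with a basis $v^t_1,\dots,v^t_{q_t}$.

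Put $\bar g=\sum_{t,a}v^t_ae^t_{1a}$, so that $\bar g e^t_{a1}=v^t_a$. Every $v\in\overline{\mathcal H}$ equals $\sum_{t,a}(ve^t_{a1})e^t_{1a}$, with $ve^t_{a1}\in\overline{\mathcal H}e^t_{11}$. Thus $\bar g$ generates $\overline{\mathcal H}$ over $\mathcal E[\lambda]$.

A lift $g=(X(\lambda),Y(\lambda))$ of $\bar g$ satisfies $\mathcal H=g\mathcal E[\lambda]+\mathcal H\mathfrak r$. Since $\mathfrak r$ is nilpotent, $\mathcal H=g\mathcal E[\lambda]$. Evaluating at $\mu$ gives $g_\mu\in g(\mu)\mathcal E$, so $X(\mu)$ and $Y(\mu)$ are invertible. Hence $X$ and $Y$ are unimodular, and $\Gamma=X\Gamma(0)Y^{-1}$. ∎

## 3. Fiedler pencils for system matrices with polynomial coupling

We begin with one diagonal block $A=\sum_{j=0}^d\lambda^jA_j\in\mathbb C[\lambda]^{r\times s}$, where $d\ge1$ and $A_d$ may vanish. A bijection $\sigma:\{0,\dots,d-1\}\to\{1,\dots,d\}$ has a *consecution* at $t\in\{0,\dots,d-2\}$ if $\sigma(t)<\sigma(t+1)$, and an *inversion* at $t$ otherwise.

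The Fiedler pencil $L_\sigma$ of $A$ is given by the following recursion from [6]. Put $W^{1}=A_0$. For $t=1,\dots,d-1$, write $W^{t}=\begin{bmatrix}w_{11}&w_{12}\\w_{21}&w_{22}\end{bmatrix}$ with $w_{11}$ of size $r\times s$, and put

$$
W^{t+1}=\begin{bmatrix}A_t&-I_r&0\\w_{11}&\lambda I_r&w_{12}\\w_{21}&0&w_{22}\end{bmatrix}
\quad\text{or}\quad
W^{t+1}=\begin{bmatrix}A_t&w_{11}&w_{12}\\-I_s&\lambda I_s&0\\0&w_{21}&w_{22}\end{bmatrix},\tag{3.1}
$$

according as $\sigma$ has a consecution or an inversion at $t-1$. Then $L_\sigma=W^{d}+(\lambda A_d\oplus0)$ has $d\times d$ blocks. For square $A$ it is the usual pencil $\lambda M_d-M_\sigma$ built from Fiedler matrices.

Let $\sigma$ have $\eta$ consecutions and $\epsilon$ inversions, so that $\eta+\epsilon=d-1$. List the numbers $d-t$ as $\alpha_0>\dots>\alpha_{\eta-1}$ for the consecutions $t$, and as $\beta_0>\dots>\beta_{\epsilon-1}$ for the inversions $t$. Put $\alpha_\eta=\beta_\epsilon=1$. Let $P_j$ be the block column with $I_r$ in block row $\alpha_j$, and let $Q_j$ be the block row with $I_s$ in block column $\beta_j$. Their other blocks are zero. Finally, put

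$$\Pi=\sum_{j=0}^{\eta}\lambda^jP_j^T,\qquad\Theta=\sum_{j=0}^{\epsilon}\lambda^jQ_j^T .$$

The following lemma is the block Kronecker structure of $L_\sigma$, see [7], with the positions made explicit.

**Lemma 3.1.** *For $j<\eta$, block column $\alpha_j$ of $L_\sigma$ is $\lambda P_j-P_{j+1}$. For $j<\epsilon$, block row $\beta_j$ is $\lambda Q_j-Q_{j+1}$. Moreover $\Pi L_\sigma\Theta=A$.*

*Proof.* We show by induction that $W^{d}$ has the stated rows and columns and that $\Pi W^{d}\Theta=\sum_{j<d}\lambda^jA_j$. This suffices, because the block $\lambda A_d$ contributes $\lambda^{\eta+\epsilon+1}A_d=\lambda^dA_d$. The case $d=1$ is clear.

Suppose that $W^{d+1}$ arises from $W^{d}$ by a consecution, and let $\eta,\epsilon$ refer to $W^{d}$. The indices $\alpha_0,\dots,\alpha_\eta$ and $\beta_0,\dots,\beta_{\epsilon-1}$ increase by one, $\beta_\epsilon$ remains $1$, and $\alpha_{\eta+1}=1$ is new. This agrees with the movement of the old rows and columns in (3.1). The old rows and columns other than the first gain only zero blocks, and the new column is $\lambda P_\eta-P_{\eta+1}$. The block of $\Theta$ that multiplies the new column is zero, so the product gains exactly $\lambda^{\eta+1}A_d\lambda^{\epsilon}=\lambda^dA_d$. An inversion is the transposed case. ∎

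We now attach a polynomial input matrix and a polynomial output matrix to $L_\sigma$.

**Algorithm 1.** *Input:* $A$, $\sigma$, a matrix polynomial $F$ with $r$ rows, and a matrix polynomial $G$ with $s$ columns.

1. For the $\ell$th column $f_\ell$ of $F$, put $t_\ell=(\deg f_\ell-\eta)_+$. Let $\widehat F$ list the coefficients of $\lambda^{\eta+1},\dots,\lambda^{\eta+t_\ell}$ in $f_\ell$, for $\ell=1,2,\dots$ in turn.
2. Put $K_F=\bigoplus_\ell(I_{t_\ell}-\lambda J_{t_\ell})$, where $J_t$ is the $t\times t$ lower shift matrix. Let the $\ell$th column of $E_F$ be the unit vector marking the first row of the $\ell$th summand, or zero if $t_\ell=0$.
3. Apply steps 1 and 2 to $G^T$ with $\epsilon$ in place of $\eta$, and transpose the results to obtain $\widehat G,K_G,E_G$.

*Output:* the pencil $\mathcal A$ and the constant matrices $\mathcal F,\mathcal G$ given by

$$
\mathcal A=\begin{bmatrix}L_\sigma&-\lambda P_\eta\widehat F&0\\0&K_F&0\\-\lambda\widehat GQ_\epsilon&0&K_G\end{bmatrix},\quad
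\mathcal F=\begin{bmatrix}\sum_{j\le\eta}P_jF_j\\E_F\\0\end{bmatrix},\quad
\mathcal G=\Big[\textstyle\sum_{j\le\epsilon}G_jQ_j\quad0\quad E_G\Big].\tag{3.2}
$$

The algorithm is operation-free. The matrices $K_F,K_G$ are unimodular. Since $(I-\lambda J_t)^{-1}e_1=(1,\lambda,\dots,\lambda^{t-1})^T$, we have

$$
F=\sum_{j\le\eta}\lambda^jF_j+\lambda^{\eta+1}\widehat FK_F^{-1}E_F,\qquad
G=\sum_{j\le\epsilon}\lambda^jG_j+\lambda^{\epsilon+1}E_GK_G^{-1}\widehat G.\tag{3.3}
$$

**Definition 3.2.** Let $\mathcal S=\Delta+\Gamma$ be a $k$-block system matrix. A *splitting* is a factorization

$$\Gamma=FHG,\qquad F=\bigoplus_iF^{(i)},\qquad G=\bigoplus_iG^{(i)},$$

into matrix polynomials, where $H$ has degree at most one and zero diagonal blocks. Choose a bijection $\sigma_i$ for each $A^{(i)}$, and apply Algorithm 1 to $A^{(i)},\sigma_i,F^{(i)},G^{(i)}$. The associated *Fiedler pencil* of $\mathcal S$ is

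$$
\mathbb L=\bigoplus_i\mathcal A^{(i)}+\Big(\bigoplus_i\mathcal F^{(i)}\Big)H\Big(\bigoplus_i\mathcal G^{(i)}\Big).
$$

If $H$ is constant, so is the coupling of $\mathbb L$. The system matrix (1.1) always has the splitting

$$F=B\oplus I_p,\qquad H=\begin{bmatrix}0&I_m\\I_p&0\end{bmatrix},\qquad G=C\oplus I_m .$$

With bijections $\sigma$ for $A$ and $\tau$ for $D$, it gives the *standard Fiedler pencil* $\mathbb L_{\sigma,\tau}$, which is operation-free and has constant coupling.

For constant $B$ and $C$, the diagonal blocks of $\mathbb L_{\sigma,\tau}$ are the Fiedler pencils of $A$ and $D$. The matrix $B$ then lies in the block row of $A_0$ and the block column of $D_0$, and $C$ lies in the block row of $D_0$ and the block column of $A_0$. Up to the sign convention for $B$, we recover the Fiedler pencils of [3, 4, 5].

**Example 3.1.** Let $(d_A,d_B,d_C,d_D)=(3,2,1,2)$, with every column of $B$ of degree two. Let $\sigma=(1,3,2)$ and $\tau=(1,2)$. For $\sigma$ we have $\eta=\epsilon=1$, $\alpha_0=3$ and $\beta_0=2$. Then

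$$
\mathbb L_{\sigma,\tau}=\left[\begin{array}{cccc|cc}
\lambda A_3+A_2&A_1&-I_n&-\lambda B_2&B_1&0\\
-I_n&\lambda I_n&0&0&0&0\\
0&A_0&\lambda I_n&0&B_0&0\\
0&0&0&I_m&I_m&0\\\hline
0&0&0&0&\lambda D_2+D_1&-I_p\\
C_1&C_0&0&0&D_0&\lambda I_p
\end{array}\right].
$$

If $B_2=0$ instead, the fourth block row and column are absent.

## 4. Fiedler linearizations of system matrices with polynomial coupling

**Lemma 4.1.** *For the matrices (3.2) there are unimodular $U,V$ and matrix polynomials $F',G'$ such that*

$$
U\mathcal AV=\begin{bmatrix}A&0&0\\0&I&0\\0&0&I\end{bmatrix},\qquad
U\mathcal F=\begin{bmatrix}F\\F'\\0\end{bmatrix},\qquad
\mathcal GV=\begin{bmatrix}G&0&G'\end{bmatrix}.
$$

*If $F$ is constant then $F'=0$, and if $G$ is constant then $G'=0$.*

*Proof.* Each row operation on $\mathcal A$ is also applied to $\mathcal F$, and each column operation to $\mathcal G$.

Add $\lambda P_\eta\widehat FK_F^{-1}$ times the second block row of (3.2) to the first. Add the third block column times $\lambda K_G^{-1}\widehat GQ_\epsilon$ to the first. Then $\mathcal A$ becomes $L_\sigma\oplus K_F\oplus K_G$, and the first blocks of $\mathcal F$ and $\mathcal G$ become

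$$
\widetilde F=\sum_{j\le\eta}P_jF_j+\lambda P_\eta\widehat FK_F^{-1}E_F,\qquad
\widetilde G=\sum_{j\le\epsilon}G_jQ_j+\lambda E_GK_G^{-1}\widehat GQ_\epsilon .
$$

By (3.3), $\Pi\widetilde F=F$ and $\widetilde G\Theta=G$.

Next replace block row $\alpha_0$ of $L_\sigma$ by the combination of rows given by $\Pi$, and block column $\beta_0$ by the combination given by $\Theta$. Both operations are unimodular. Group the rows and columns as follows.

| Group | Block rows | Block columns |
|---|---|---|
| 1 | $\alpha_0$ | $\beta_0$ |
| 2 | $\alpha_1,\dots,\alpha_\eta$ and those of $K_F$ | $\alpha_0,\dots,\alpha_{\eta-1}$ and those of $K_F$ |
| 3 | $\beta_0,\dots,\beta_{\epsilon-1}$ and those of $K_G$ | $\beta_1,\dots,\beta_\epsilon$ and those of $K_G$ |

We have $\Pi(\lambda P_j-P_{j+1})=0$ and $(\lambda Q_j-Q_{j+1})\Theta=0$. By Lemma 3.1, the three matrices are therefore

$$
\begin{bmatrix}A&0&*\\ *&T&*\\0&0&T'\end{bmatrix},\qquad
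\begin{bmatrix}F\\F'\\0\end{bmatrix},\qquad
\begin{bmatrix}G&0&G'\end{bmatrix}.
$$

Here $T$ is the direct sum of $K_F$ and a block bidiagonal matrix with diagonal blocks $-I$, so it is unimodular. The same holds for $T'$, with $K_G$. If $F$ is constant, then $\widetilde F=P_0F$ and $E_F$ is empty, so $F'=0$. The case of constant $G$ is the same.

Multiply the second column by $T^{-1}$ and use it to clear the rest of the second row. This leaves $[G\;\,0\;\,G']$ unchanged. Multiply the third row by $(T')^{-1}$ and use it to clear the rest of the third column. This leaves the transformed $\mathcal F$ unchanged. ∎

The blocks $F'$ and $G'$ are attached to different identity blocks. This is what allows both to be removed in the next proof.

**Theorem 4.2.** *Let $\mathbb L$ be any Fiedler pencil of a $k$-block system matrix $\mathcal S=\Delta+\Gamma$.*

*(a) $\mathbb L$ is a linearization of $\mathcal S$, and $\mathcal A^{(i)}$ is a linearization of $A^{(i)}$ for each $i$.*

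*(b) $\mathbb L$ is system equivalent to an extension of $\mathcal S$ if and only if each block row and each block column of its coupling has the same value of $\kappa$ as the corresponding block row or column of $\Gamma$.*

*(c) The conditions in (b) hold if all $F^{(i)}$ are left invertible and all $G^{(i)}$ are right invertible.*

*Proof.* Apply Lemma 4.1 to each of the $k$ blocks. This is a system equivalence. To display the result, collect the first, second and third groups of all blocks:

$$
\begin{bmatrix}\mathcal S&0&FHG'\\F'HG&I&F'HG'\\0&0&I\end{bmatrix}.\tag{4.1}
$$

Here $F'$ and $G'$ are block diagonal. In this display, a row or column operation with a block diagonal multiplier is a system equivalence.

(a) Use the second column of (4.1) to clear the second row, and the third row to clear the third column. The statement about $\mathcal A^{(i)}$ is part of Lemma 4.1.

(b) A system equivalence transforms each block row and each block column of the coupling by unimodular matrices. Necessity thus follows from (S1).

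For sufficiency, let $H_{i\bullet}$ be block row $i$ of $H$. Apart from zero rows and columns, block row $i$ of the transformed coupling is

$$
\begin{bmatrix}F^{(i)}H_{i\bullet}\,[\,G\;\;G'\,]\\F'^{(i)}H_{i\bullet}\,[\,G\;\;G'\,]\end{bmatrix}.
$$

Its upper part contains block row $i$ of $\Gamma$. Lemma 2.2, applied for each $i$, gives a block diagonal matrix polynomial $X$ with $F'H[G\;\,G']=XFH[G\;\,G']$. The transposed argument for the block columns gives a block diagonal $Y$ with $FHG'=FHGY$. The blocks of these two multipliers may be rectangular. Hence (4.1) equals

$$
\begin{bmatrix}\Delta+\Gamma&0&\Gamma Y\\X\Gamma&I&X\Gamma Y\\0&0&I\end{bmatrix}.\tag{4.2}
$$

Subtract $X$ times the first row from the second. Then subtract the first column times $Y$ from the third. We obtain

$$
\begin{bmatrix}\mathcal S&0&-\Delta Y\\-X\Delta&I&X\Delta Y\\0&0&I\end{bmatrix}.
$$

The three remaining off-diagonal entries are block diagonal, so clearing them as in (a) is a system equivalence.

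(c) The one-sided inverses give $F'=XF$ and $G'=GY$ with $X,Y$ block diagonal. So (4.1) again has the form (4.2). ∎

**Theorem 4.3 (Rosenbrock linearization).** *For a $k$-block system matrix $\mathcal S=\Delta+\Gamma$, the following are equivalent.*

*(i) $\mathcal S$ has a Rosenbrock linearization.*

*(ii) $\Gamma(\mu)$ is isomorphic to $\Gamma(0)$ for every $\mu\in\mathbb C$.*

*(iii) $h(0,\mu)$ and $h(\mu,\mu)$ do not depend on $\mu$.*

*(iv) $\Gamma$ has a splitting whose Fiedler pencils are Rosenbrock linearizations of $\mathcal S$ for all bijections $\sigma_1,\dots,\sigma_k$.*

*Proof.* Lemma 2.3 gives (ii)⇔(iii), and (iv)⇒(i) is trivial.

Assume (i). Evaluate the system equivalence at $\mu$ and compare couplings. We find that $\Gamma(\mu)$, bordered by zero rows and columns, is isomorphic to the constant coupling of the pencil. Now view a constant block matrix as a representation of the quiver with one arrow from each block column to each block row. Our notion of isomorphism is isomorphism of representations, and the bordering adds a direct summand independent of $\mu$. The Krull–Schmidt theorem allows this summand to be cancelled, which gives (ii).

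Assume (ii). By Lemma 2.3, $\Gamma=F\,\Gamma(0)\,G$ with $F,G$ block diagonal and unimodular. This is a splitting with constant $H=\Gamma(0)$, and Theorem 4.2(c) gives (iv). ∎

Condition (iii) says that two explicit matrix polynomials have constant rank, so it can be tested with two Smith forms. For two blocks the conditions become simpler.

**Theorem 4.4.** *Let $\mathcal S$ be as in (1.1), and let $\mathbb L_{\sigma,\tau}$ be a standard Fiedler pencil, with coupling blocks $\mathcal B,\mathcal C$.*

*(a) There are unimodular $U_i,V_i$ and matrix polynomials $X,Y$ with*

$$
\begin{bmatrix}U_1&0\\X&U_2\end{bmatrix}\mathbb L_{\sigma,\tau}\begin{bmatrix}V_1&Y\\0&V_2\end{bmatrix}=I\oplus\mathcal S\oplus I .
$$

*(b) $\mathbb L_{\sigma,\tau}$ is a Rosenbrock linearization if and only if $\operatorname{rank}B(\mu)=\operatorname{rank}\mathcal B$ and $\operatorname{rank}C(\mu)=\operatorname{rank}\mathcal C$ for all $\mu\in\mathbb C$. This holds if $B$ is constant or left invertible and $C$ is constant or right invertible.*

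*(c) $\mathcal S$ has a Rosenbrock linearization if and only if $B$ and $C$ have constant rank.*

*(d) Some pencil, with coupling not necessarily constant, is system equivalent to an extension of $\mathcal S$ if and only if $\delta(B)\le\operatorname{nrank}B$ and $\delta(C)\le\operatorname{nrank}C$. It can then be chosen to be a Fiedler pencil.*

*Proof.* (a) The factors $F^{(2)}=I_p$ and $G^{(2)}=I_m$ are constant. By Lemma 4.1, $\mathbb L_{\sigma,\tau}$ is system equivalent to

$$
\left[\begin{array}{ccc|cc}A&0&0&B&0\\0&I&0&F'&0\\0&0&I&0&0\\\hline C&0&G'&D&0\\0&0&0&0&I\end{array}\right].\tag{4.3}
$$

Remove $F'$ with the second column and $G'$ with the third row. These operations have the stated triangular form.

(b) Since $\mathcal B$ and $\mathcal C$ are constant, the criterion is Theorem 4.2(b) together with (S2). By (4.3), $\operatorname{rank}\mathcal B=\operatorname{rank}\begin{bmatrix}B(\mu)\\F'(\mu)\end{bmatrix}$. This equals $\operatorname{rank}B(\mu)$ if $B$ is constant, since then $F'=0$, and also if $B(\mu)$ has full column rank. The argument for $C$ is the same.

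(c) An isomorphism transforms $B(\mu)$ and $C(\mu)$ by independent pairs of invertible matrices. Their ranks are thus its only invariants, and Theorem 4.3 applies.

(d) A minor of order $\rho$ of a pencil has degree at most $\rho$, so necessity follows from (S1). Conversely, let $\rho=\operatorname{nrank}B\ge\delta(B)$. Let $T$ be the direct sum of the companion matrices of the nonconstant invariant polynomials of $B$. The $n\times m$ pencil

$$H_{12}=(\lambda I_{\delta(B)}-T)\oplus I_{\rho-\delta(B)}\oplus0$$

has the Smith form of $B$. So $B=F^{(1)}H_{12}G^{(2)}$ with unimodular outer factors. Factor $C=F^{(2)}H_{21}G^{(1)}$ in the same way and apply Theorem 4.2(c). ∎

The constant case of (b) contains [3, Theorem 4.12]. Part (a) shows that the standard pencils preserve the finite input and output decoupling zeros, with their partial multiplicities. It also shows that their transfer functions are unimodularly equivalent to $R\oplus I$. No minimality assumption is needed.

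**Example 4.1.** Let $A=\lambda^3+1$, $B=\lambda^2$, $C=1$ and $D=\lambda$. This system is minimal, and $CA^{-1}B$ is strictly proper. By (c) it has no Rosenbrock linearization. By (d), allowing coupling blocks of degree one does not help.

**Example 4.2.** Let $k=3$, let $\Gamma_{12}=\begin{bmatrix}\lambda&-1\\1&0\end{bmatrix}$, and let the other five coupling blocks be $I_2$. All six are unimodular. An isomorphism changes

$$\Gamma_{12}\Gamma_{32}^{-1}\Gamma_{31}\Gamma_{21}^{-1}\Gamma_{23}\Gamma_{13}^{-1}$$

by a similarity, and the trace of this product at $\mu$ is $\mu$. So no system matrix with this coupling has a Rosenbrock linearization.

**Remark 4.5.** For $1\le\rho<n$, let $\Phi_{d,\rho}$ be the $n\times\rho$ matrix with columns $\lambda^de_j+e_{j+1}$ if $d\ge1$, and with columns $e_j$ if $d=0$. For $d\ge1$, its minors on rows $1,\dots,\rho$ and on rows $2,\dots,\rho+1$ are $\lambda^{d\rho}$ and $1$. The resultant of these two minors, taken with formal degree $d\rho$, is therefore a nonzero polynomial on the space of $n\times\rho$ matrix polynomials of degree at most $d$. Thus both $\Phi_{d,\rho}$ and a generic element of this space are left invertible. This is also clear for $d=0$. Consequently, if $n>\max(m,p)$, all standard Fiedler pencils of a generic $\mathcal S$ are Rosenbrock linearizations.

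**Remark 4.6.** The matrix $V$ constructed in Lemma 4.1 satisfies $[Q_0\;\,0\;\,0]V=[I\;\,0\;\,0]$. By (4.1), selecting block $\beta_0$ from each of the $k$ parts of a vector maps $\ker\mathbb L(\mu)$ isomorphically onto $\ker\mathcal S(\mu)$. Right eigenvectors are thus recovered without arithmetic.

## 5. Sizes of the Fiedler linearizations

In this section $p=m$ in (1.1), and $N_0=nd_A+md_D$ is the size of the pencils of [3].

**Lemma 5.1.** *Let $B=[B'\;\,0]$ and $C=\begin{bmatrix}C'\\0\end{bmatrix}$, where $B'$ has $\rho$ columns and $C'$ has $\rho$ rows. Suppose that $A_{d_A}$, $D_{d_D}$ and $C'_{d_C}A_{d_A}^{-1}B'_{d_B}$ are nonsingular. Then in every Rosenbrock linearization the sizes $N_A,N_D$ of the diagonal blocks satisfy*

$$N_A\ge nd_A+\rho\,(d_B+d_C+1-d_A)_+,\qquad N_D\ge md_D .$$

*Proof.* Taking determinants of the diagonal blocks in (1.2) gives $N_A\ge nd_A$ and $N_D\ge md_D$. The transformations in (1.2) are block diagonal, so they take

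$$
Z=\begin{bmatrix}\mathcal A&\mathcal B\\\mathcal C&0\end{bmatrix}\quad\text{to}\quad I\oplus\begin{bmatrix}A&B'\\C'&0\end{bmatrix}\oplus0 .
$$

The middle summand has determinant $\pm\det A\cdot\det(C'A^{-1}B')$. The hypotheses therefore give

$$\operatorname{nrank}Z=N_A+\rho,\qquad\delta(Z)=nd_A+\rho(d_B+d_C-d_A).$$

Suppose a nonzero term in a minor of $Z$ of order $N_A+\rho$ has $a,b,c$ factors from $\mathcal A,\mathcal B,\mathcal C$, respectively. Then $a+b\le N_A$, $a+c\le N_A$ and $a+b+c=N_A+\rho$. Hence $a\le N_A-\rho$. Since $\mathcal B$ and $\mathcal C$ are constant, $\delta(Z)\le N_A-\rho$, which is the remaining inequality. ∎

**Theorem 5.2.** *(a) Let $n>m$. If $B$ is left invertible and $C$ is right invertible, some standard Fiedler pencil is a Rosenbrock linearization of size at most*

$$N_0+m\,(d_B+d_C+1-d_A)_+ .$$

*A generic $\mathcal S$ satisfies these hypotheses and has no Rosenbrock linearization of size below this number.*

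*(b) Let $1\le\rho<\min(n,m)$. If $B$ and $C$ have constant ranks at most $\rho$, some Fiedler pencil is a Rosenbrock linearization of size at most*

$$N_0+\rho\,\big(d_B+d_C+1-\min(d_A,d_D)\big)_+ .$$

*For all such sizes and all degree bounds, some $\mathcal S$ of this kind has no Rosenbrock linearization of size below this number.*

*Proof.* In (b) we may assume $d_A\le d_D$, by exchanging the two blocks. The upper bound does not use regularity of $A$, and in the example below both diagonal blocks are regular. Choose $\sigma$ with $\eta=\min(d_B,d_A-1)$ consecutions and $\epsilon=d_A-1-\eta$ inversions. Then

$$(d_B-\eta)_++(d_C-\epsilon)_+=(d_B+d_C+1-d_A)_+.\tag{5.1}$$

(a) In the standard pencil, $K_B$ and $K_C$ have sizes at most $m(d_B-\eta)_+$ and $m(d_C-\epsilon)_+$. The upper bound follows from (5.1) and Theorem 4.4(b). Now consider

$$A=\lambda^{d_A}I_n,\qquad D=\lambda^{d_D}I_m,\qquad B'=\Phi_{d_B,\rho},\qquad C'=\Phi_{d_C,\rho}^T.\tag{5.2}$$

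This example satisfies the hypotheses of Lemma 5.1. With $\rho=m$, it shows that they hold generically. Lemma 5.1 and Remark 4.5 finish the proof of (a).

(b) Example (5.2) and Lemma 5.1 give the lower bound.

For the upper bound we use a theorem of Forney [9]. Every rational subspace has a left invertible polynomial basis matrix whose columns $f_\ell$ satisfy

$$\deg\sum_\ell f_\ell c_\ell=\max_\ell(\deg f_\ell+\deg c_\ell)$$

for all scalar polynomials $c_\ell$. Let $F^{(1)}$ be such a basis of the column space of $B$. Then $B=F^{(1)}G^{(2)}$ with $G^{(2)}$ polynomial. The factor $G^{(2)}$ is right invertible because $B$ has constant rank. Its rows $g_\ell$ satisfy $\deg f_\ell+\deg g_\ell\le d_B$. Factor $C=F^{(2)}G^{(1)}$ in the same way, and take identity matrices for $H_{12}$ and $H_{21}$. By Theorem 4.2(c), the Fiedler pencils of this splitting are Rosenbrock linearizations.

Since $d_D\ge d_A$, we can choose $\tau$ with at least $\epsilon$ consecutions and at least $\eta$ inversions. Each pair $f_\ell,g_\ell$ then increases the size by at most

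$$(\deg f_\ell-\eta)_++(\deg g_\ell-\eta)_+\le(d_B-\eta)_+ .$$

Likewise, each pair from the factorization of $C$ increases it by at most $(d_C-\epsilon)_+$. There are at most $\rho$ pairs of each kind, and (5.1) gives the bound. ∎

If only an ordinary linearization is wanted, we may take $H$ of degree one. Let $\mathcal S$ be a $k$-block system matrix whose $(i,j)$ block is $n_i\times n_j$ and has degree at most $d_{ij}$, where $d_{ij}\ge1$. Give each scalar position $(a,b)$ in that block the weight $w_{ab}=d_{ij}$, and put

$$\nu=\max_\pi\sum_aw_{a,\pi(a)},$$

where $\pi$ runs over all permutations. This is the classical bound on $\deg\det\mathcal S$. It is used to balance degrees in [10], and the dual variables in the next proof are used for differential-algebraic equations in [13].

**Theorem 5.3.** *Every such $\mathcal S$ has an operation-free Fiedler pencil of size $\nu$, where the $A^{(i)}$ may be padded with zero leading coefficients. A generic $\mathcal S$ has no smaller linearization of any kind.*

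*Proof.* Egerváry's theorem [8], applied to the nonnegative integers $w_{ab}-1$, gives integers $u_a,v_b\ge0$ with

$$u_a+v_b+1\ge w_{ab},\qquad\sum_a(u_a+v_a+1)=\nu .$$

Let $\eta_i$ and $\epsilon_i$ be the least values of $u_a$ and $v_a$ in block $i$. Then $\eta_i+\epsilon_j+1\ge d_{ij}$.

Write $A^{(i)}$ with $d=\eta_i+\epsilon_i+1$ and choose $\sigma_i$ with $\eta_i$ consecutions. Take

$$F^{(i)}=[\,I\;\;\lambda I\;\cdots\;\lambda^{\eta_i}I\,],\qquad G^{(j)}=[\,I\;\;\lambda I\;\cdots\;\lambda^{\epsilon_j}I\,]^T .$$

Index the blocks of $H_{ij}$ from zero. For each $t\le\eta_i+\epsilon_j$, put the coefficient of $\lambda^t$ in $\Gamma_{ij}$ in one position $(a,b)$ with $a+b=t$. In position $(\eta_i,\epsilon_j)$ add $\lambda$ times the coefficient of $\lambda^{\eta_i+\epsilon_j+1}$.

This is a splitting for which all $K_F,K_G$ are empty. Moreover $\mathcal F^{(i)}=[P_0\;\cdots\;P_{\eta_i}]$, and $\mathcal G^{(j)}$ stacks $Q_0,\dots,Q_{\epsilon_j}$, so the pencil is operation-free. Its size is $\sum_in_i(\eta_i+\epsilon_i+1)\le\nu$, independently of the coefficients. It is a linearization by Theorem 4.2(a).

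Placing $\lambda^{w_{ab}}$ along a maximizing permutation, and zeros elsewhere, gives $\deg\det\mathcal S=\nu$. This degree is therefore generic. A linearization has size at least $\deg\det\mathcal S$, which proves the lower bound and shows that our size equals $\nu$. ∎

**Remark 5.4.** These last pencils are permuted block minimal bases pencils, so their linearization property also follows from [7, Theorem 3.3]. For (1.1) with $d_B,d_C\ge1$, a permutation meets $B$ and $C$ equally often, and hence

$$\nu=N_0+\min(n,m)\,(d_B+d_C-d_A-d_D)_+ .$$

The pencils of [12, Section 3] have size $n\max(d_A,d_C)+m\max(d_B,d_D)$ for these degree bounds, which is at least $\nu$. For $(d_A,d_B,d_C,d_D)=(d,2d-1,1,d)$, for example, their size is $nd+m(2d-1)$, whereas $\nu=(n+m)d$.

## 6. Conclusions

A system matrix with any number of blocks has a Rosenbrock linearization exactly when the isomorphism type of its coupling is constant on $\mathbb C$. Fiedler pencils then provide one for every choice of bijections. For two blocks the condition is that $B$ and $C$ have constant rank, and the sizes in Theorem 5.2 are optimal.

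We have not determined the least size of a Rosenbrock linearization when $p\ne m$, or when $n=m$ and $B,C$ are unimodular. We have also not treated minimal indices, the structure at infinity or other polynomial bases, which [12] studies for its pencils.
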